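\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\diag}{\operatorname{diag}}

\title{Why Hidden Activations are not Enough:\\ A Short Proof by Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{armenta2026} proved that, for networks of ReLU type, the knowledge
matrix at a regular input with nonzero coordinates is equivalent to the germ
of the network function, while the hidden activations neither determine that
germ nor are determined by it. We give a shorter proof of the whole theorem,
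starting from the definitions and allowing biases, skip connections and
max-pooling. The main step composes the network with an affine map that fixes
the input. This visibly preserves every activation at that input, as well as
its regularity, and it multiplies the Jacobian by a matrix of our choice. The
hypothesis that no pre-activation vanishes becomes unnecessary. The same step
shows that, when the first layer is free and the Jacobian has full row rank,
every affine germ with the correct value is compatible with the given
activations.
\end{abstract}

\section{Introduction}

A forward pass through a neural network leaves a record of one number per
neuron, and this record is commonly taken to describe how the network treats
the input $x$. Another candidate is the \emph{knowledge matrix} $\M(x)$ of
\citet{leblanc2024}, which splits each logit into a contribution from each
input coordinate and a contribution from the biases. One can test both against
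the \emph{germ} of the network function at $x$, that is, the function on an
arbitrarily small neighborhood of $x$.

The title theorem of \citet[Theorem~3.8]{armenta2026} says that the matrix
passes this test and the activations fail it. The matrix recovers the germ.
The activations can change while the function stays fixed, and they can stay
fixed at $x$ while the germ changes. The theorem rests on a germ identity
(Theorem~3.4 there), and the two together describe exactly which changes of the
network preserve the matrix (Theorem~3.6 and Corollary~3.9 there). We reprove
all four statements and use no earlier result about networks.

The work in the original proof, the only one we know, lies in two places:
identifying the admissible activation functions, and changing the germ without
changing the activations. We simplify both, as Table~\ref{tab:compare} shows.
Our contributions are the following.
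\begin{enumerate}
\item We move the germ by a change of variables. A free first layer can absorb
the map $Ty=x+B(y-x)$ for any matrix $B$. The new network then does at $y$ what
the old one did at $Ty$, and $Tx=x$. No hidden layer has to be examined.
\item We identify the activation function by restricting the network to one
line and applying the intermediate value theorem.
\item We obtain slightly more than the original statement. Pre-activations may
vanish at $x$, the input stays regular even at pooling ties, and at full rank
the new Jacobian can be prescribed.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{The steps in which the two proofs differ. The remaining steps take a
few lines each in \citet{armenta2026}, and we keep their substance.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{2.9cm}p{7.1cm}p{5cm}@{}}\toprule
Step & \citet{armenta2026} & Here\\\midrule
Form of the activation &
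Compare the fibers of a pre-activation with the walls, remove a discrete set of
breakpoints one at a time, and classify homogeneous functions &
A continuous function with finitely many values on a half-line is constant\\
\addlinespace
Almost all inputs are regular &
Induction over layers, with separate cases for units and for pooling &
One sign argument for all vertices\\
\addlinespace
Moving the germ: first layer &
Factor the Jacobian, find a unit with nonzero slope and nonzero downstream
vector, perturb it, and deduce regularity from nonzero pre-activations &
Compose with $T$\\
\addlinespace
Moving the germ: output layer &
Choose a vector in $h(x)^\perp$ outside a finite union of proper subspaces &
The same idea, with an explicit vector\\
\bottomrule\end{tabular}
\end{table}

Section~\ref{sec:previous} credits the ideas we use. Section~\ref{sec:germ}
gives the definitions and statements, Section~\ref{sec:limits} their limits,
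and Section~\ref{sec:conclusion} a summary. The proofs are in
Appendix~\ref{app:proofs}.

\section{Previous Work}\label{sec:previous}

\citet{armenta2021} describe a network as a quiver representation with an
activation function, and attach to each input a second representation from
which the output can be read. \citet{armenta2022} contract such a
representation to a matrix, and \citet{leblanc2024} study that matrix and its
row sums. Its interpretation through the germ is due to \citet{armenta2026}.
We take from that paper the statements to be proved, the arguments for
invariance and for Theorem~\ref{thm:main}(i)--(iii), and the idea of perturbing
the output layer orthogonally to the features. Its first-layer perturbation
adds $t\,\mathbf 1^\top(y-x)$ to a single pre-activation. We add the same
function to an input coordinate.

The expansion of a ReLU network as a sum over paths is older. It appears for
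acyclic graphs with max-pooling in \citet{kawaguchi2017}, and with biases and
general pooling in \citet{gonon2024}, whose network model is close to the one
below. The resulting local affine maps are studied by \citet{balestriero2018},
and the splitting of the output into input and bias terms by
\citet{srinivas2019}. Equation~\eqref{eq:expand} is this known expansion.
Rescaling invariance is also standard \citep{neyshabur2015,dinh2017}, as is the
description of a piecewise affine function as a continuous selection of
finitely many affine ones \citep{scholtes2012}.

The closest precedents for our change of variables concern the manipulation of
saliency maps. \citet{kindermans2017} absorb a translation of the input into
the first-layer bias. There the input moves and the gradient is preserved,
whereas our map fixes the input and moves the gradient. \citet{dinh2017} note
that input gradients depend on the coordinates chosen for the input.
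\citet{anders2020} change the gradient of a classifier without changing its
values on the data. For logistic regression they do so by adding affine
functions that vanish on the data, and both constructions in
Theorem~\ref{thm:main}(iv) apply this principle to the one-point data set
$\{x\}$. Avoiding finitely many hyperplanes along the curve
$(t,t^2,\dots,t^n)$ is a standard device.

\section{The matrix records the germ and the activations do not}
\label{sec:germ}

In this section, we define the knowledge matrix and state the results.

A \emph{network} consists of a finite acyclic quiver, a weight $w_{vu}$ on each
arrow $u\to v$, and an activation $f:\R\to\R$. The sources are $d$ input
vertices and some bias vertices. There are $C$ output vertices, which are
sinks, and all other vertices are hidden. On input $y\in\R^d$, the $i$th input
vertex has value $y_i$ and each bias vertex has value $1$. Every other vertex
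$v$ computes a pre-activation $z_v$ and a value $h_v$ by one of three rules,
and the rule also assigns a \emph{gate} $\gamma_{vu}(y)$ to each incoming
arrow:
\begin{center}
\begin{tabular}{@{}llll@{}}\toprule
Vertex & $z_v$ & $h_v$ & $\gamma_{vu}$\\\midrule
unit & $\sum_u w_{vu}h_u$ & $f(z_v)$ & $f(z_v)/z_v$, or $0$ if $z_v=0$\\
linear & $\sum_u w_{vu}h_u$ & $z_v$ & $1$\\
pooling & $\max_u w_{vu}h_u$ & $z_v$ & $1$ for the first maximizing $u$, else $0$\\
\bottomrule\end{tabular}
\end{center}
The output vertices are linear, and their values form the network function
$\Psi:\R^d\to\R^C$. Linear vertices also cover average pooling and
normalization in evaluation mode. The gates are the entries of the slope
diagonals and selection matrices of \citet{armenta2026}. An architecture may
fix some weights or tie them together, as a convolution does.

Give each directed path the product of the numbers $\gamma_{vu}(y)w_{vu}$ along
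it. Let $J(y)_{ki}$ be the sum of these products over the paths from input $i$
to output $k$, and let $c(y)_k$ be the sum over the paths from bias vertices to
output $k$. The \emph{knowledge matrix} is
\begin{equation}\label{eq:M}
\M(y)=[\,J(y)\diag(y)\mid c(y)\,]\in\R^{C\times(d+1)}.
\end{equation}
If $f(0)=0$, each of the three rules gives
$h_v=\sum_u\gamma_{vu}w_{vu}h_u$. Substituting this relation into itself until
only sources remain writes $h_v$ as a sum over the paths from the sources to
$v$. At the outputs we obtain, for every $y$,
\begin{equation}\label{eq:expand}
\Psi(y)=J(y)\,y+c(y)=\M(y)\mathbf 1 .
\end{equation}
In the same way $h_v(y)=J_v(y)\,y+c_v(y)$ at every vertex. All these
coefficients depend on $y$ only through the gates.

\begin{definition}[Regular inputs and (LCS)]\label{def:lcs}
An input is \emph{regular} if all gates are constant on some neighborhood of
it. A network \emph{satisfies (LCS)}, for ``locally constant slopes'', if $f$
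is continuous, finitely many affine hyperplanes contain all non-regular inputs,
and some unit has pre-activation $w^\top y+\beta$ with $w\neq0$.
\end{definition}

These are the standing hypotheses of \citet{armenta2026}, where the last one is
phrased as a nonzero weight row in the first layer.

\begin{lemma}[The activation]\label{lem:f}
If a network satisfies (LCS), then $f(z)=a_+\max(z,0)+a_-\min(z,0)$ for some
constants $a_\pm$. Conversely, in any network with such an activation, finitely
many affine hyperplanes contain all non-regular inputs.
\end{lemma}

Only the first assertion is used below. The converse confirms that the results
apply to ReLU networks at almost every input.

\begin{theorem}[Germ identity]\label{thm:germ}
Suppose that $f(0)=0$, as holds under (LCS). Then $\M(y)\mathbf 1=\Psi(y)$ for
all $y$. Near a regular input $x$, the function $\Psi$ and all the $h_v$ are
affine, and
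\[
J(x)=D\Psi(x),\qquad c(x)=\Psi(x)-D\Psi(x)\,x .
\]
\end{theorem}

Two functions have the same germ at $x$ if they agree near $x$. At a regular
input we may therefore identify the germ of $\Psi$ with the pair $(J(x),c(x))$.

\subsection{Invariance: equal germs give equal matrices}

\begin{theorem}[Maximal invariance]\label{thm:inv}
Let $x$ be regular for two networks that satisfy (LCS), of the same
architecture or not. If their germs at $x$ agree, so do their knowledge
matrices at $x$. In particular, a parameter change that preserves the germ at
$x$ and the regularity of $x$ preserves $\M(x)$.
\end{theorem}

\subsection{Completeness: the main theorem}

The \emph{first layer} is the affine map $y\mapsto W^{(1)}y+b^{(1)}$ through
which the network reads its input. It consists of all arrows that leave input
vertices, together with the biases of the vertices they enter. It is
\emph{free} if these vertices form weighted sums and the entries of $W^{(1)}$
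and $b^{(1)}$ are independent parameters. We write $h(y)\in\R^n$ for the vector
of values fed to the output layer, so that $\Psi(y)=W^{(L)}h(y)+b^{(L)}$.

\begin{theorem}[Hidden activations are not enough]\label{thm:main}
Consider a network that satisfies (LCS).
\begin{enumerate}
\item[(i)] If $x$ is regular and has no zero coordinate, the germ of $\Psi$ at
$x$ can be recovered from $\M(x)$.
\item[(ii)] The values of $\M$ on a set determine $\Psi$ on that set, and on
all of $\R^d$ if the set has full measure.
\item[(iii)] Choose $\tau_v>0$ at each hidden vertex and put $\tau_v=1$
elsewhere. Replacing each $w_{vu}$ by $\tau_vw_{vu}/\tau_u$ replaces each $h_v$
by $\tau_vh_v$ and preserves $\Psi$. Hence a statistic of the activations that
is not invariant under these rescalings is not a function of $(\Psi,x)$.
\item[(iv)] Let $x$ be regular and put $G=Dh(x)$. Assume one of the following:
\begin{enumerate}
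\item[(a)] the first layer is free and $D\Psi(x)\neq0$;
\item[(b)] the entries of $W^{(L)}$ are independent parameters and some column
of $G$ lies outside $\R h(x)$.
\end{enumerate}
Then there are arbitrarily small parameter changes that preserve $\Psi(x)$, all
hidden $z_v(x)$ and $h_v(x)$, and the regularity of $x$, but change $D\Psi(x)$.
They thus change the germ, and so change $\Psi$ on every neighborhood of $x$.
In case (a) they move every column $i$ of $\M(x)$ with $x_i\neq0$. In case (b)
they move every column $i$ with $x_i\neq0$ and $G_{:,i}\notin\R h(x)$.
\end{enumerate}
\end{theorem}

The original part (iv) assumes in addition that every hidden pre-activation at
$x$ is nonzero. Our conventions on the two end layers are those of the original
proof, which factors the whole Jacobian through $W^{(1)}$ in case (a) and
treats $W^{(L)}$ as a free linear map in case (b).

\begin{corollary}[Equal stabilizers]\label{cor:stab}
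Let $x$ have no zero coordinate. Two networks that satisfy (LCS) and are
regular at $x$ have the same knowledge matrix at $x$ exactly when they have the
same germ there. Thus, among parameters regular at $x$, the matrix and the germ
have the same stabilizer under any group action on the parameters.
\end{corollary}

The proof of case (a) also measures how much the activations leave
undetermined.

\begin{corollary}[Only the value is determined]\label{cor:all}
Let a network satisfy (LCS) and have a free first layer, and let $x$ be regular
with $D\Psi(x)$ of rank $C$. Then every affine germ with value $\Psi(x)$ at $x$
is obtained by a change of the first layer that preserves all hidden $z_v(x)$
and $h_v(x)$ and keeps $x$ regular.
\end{corollary}

\begin{remark}[Pooling ties]
Take two identical units followed by pooling,
$\Psi(y)=\max(\mathrm{ReLU}(y),\mathrm{ReLU}(y))$. The input $x=1$ is regular,
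since the first unit is always selected, and no pre-activation vanishes there.
Perturbing the first unit alone, as in the original proof, gives
$\max(y+t(y-1),y)$ near $1$. For $t\neq0$ this has a corner at $1$, so
regularity is lost. A change of variables moves both units together and
preserves the tie.
\end{remark}

\section{Limitations}\label{sec:limits}

\textbf{(L1)} The hypothesis $x_i\neq0$ in part (i) remains, because column $i$
of $\M(x)$ vanishes when $x_i=0$.
\textbf{(L2)} A convolutional first layer cannot absorb a general affine map.
Such networks are covered by case (b), as in the original theorem, but not by
Corollary~\ref{cor:all}.
\textbf{(L3)} We treat the four statements named in the introduction. The
distance geometry and the experiments of \citet{armenta2026} are outside our
scope.

\section{Conclusion}\label{sec:conclusion}

The knowledge matrix records the germ because the coefficients in
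\eqref{eq:expand} are constant wherever the gates are. The activations miss it
because they are computed at the single point $x$, so they cannot detect a
change of variables that fixes $x$, while the derivative can.

\appendix
\section{Proofs}\label{app:proofs}

A tilde marks the quantities of a modified network.

\subsection{Proof of Lemma~\ref{lem:f} (the activation)}

\begin{proof}
Take the hyperplanes and the unit of Definition~\ref{def:lcs}, and a point $p$
on none of the hyperplanes. The line $p+\R w$ meets each of them at most once,
and $z=w^\top y+\beta$ is an affine coordinate on this line. So $f(z)/z$ is
locally constant outside a finite subset of $\R$, and hence takes finitely many
values. It is continuous on $(0,\infty)$ and on $(-\infty,0)$, so it is
constant on each. Continuity of $f$ gives $f(0)=0$.

For the converse, note that the gates now lie in $\{0,1,a_+,a_-\}$. They are
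determined by the signs, in $\{-,0,+\}$, of finitely many continuous functions
$g$: the pre-activations of the units, and the differences
$w_{vu}h_u-w_{vu'}h_{u'}$ at pooling vertices. By the expansion of $h_v$ after
\eqref{eq:expand}, each $g$ agrees at every point with some member of a finite
set of affine functions. Discard the zero sets of the members $\alpha$ that are
not identically zero; each is a hyperplane or empty. Let $x$ be a remaining
point. If $g(x)\neq0$, the sign of $g$ is constant near $x$. If $g(x)=0$, then
near $x$ we have $|g|<|\alpha|$ for every such $\alpha$, which forces $g=0$
there. Hence $x$ is regular.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:germ} and~\ref{thm:inv} (germ identity
and invariance)}

\begin{proof}
The row-sum identity is \eqref{eq:expand}. Near a regular $x$ the gates are
constant, so \eqref{eq:expand} reads $\Psi(y)=J(x)y+c(x)$, and likewise for
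each $h_v$. This gives the formulas for $J(x)$ and $c(x)$. Their right-hand
sides depend only on the germ of $\Psi$ at $x$, and by \eqref{eq:M} so does
$\M(x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (hidden activations are not
enough)}

\begin{proof}
(i) The last column of $\M(x)$ is $c(x)$, and column $i$ divided by $x_i$ is
column $i$ of $J(x)$.

(ii) We have $\Psi=\M\mathbf 1$, the function $\Psi$ is continuous, and a set
of full measure is dense.

(iii) The relation $\tilde h_v=\tau_vh_v$ holds at the sources. If it holds at
all predecessors of $v$, every weighted input $w_{vu}h_u$ of $v$ is multiplied
by $\tau_v$. Sums, maxima and, by Lemma~\ref{lem:f}, the activation commute
with positive factors, so the relation holds at $v$. At the outputs it says
$\tilde\Psi=\Psi$.

(iv)(a) For $B\in\R^{d\times d}$ put $Ty=x+B(y-x)$, and replace the first layer
by the affine map
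\[
y\longmapsto W^{(1)}Ty+b^{(1)} .
\]
At every non-input vertex, the new pre-activation, value and gates at $y$ are
the old ones at $Ty$. Since $Tx=x$, the pre-activations, values and output at
$x$ are preserved. Since $T$ is also continuous, the new gates are constant
near $x$. Finally $\tilde\Psi=\Psi\circ T$, so Theorem~\ref{thm:germ} gives
\begin{equation}\label{eq:JB}
\tilde J(x)=J(x)B .
\end{equation}
Choose $j$ with $J(x)e_j\neq0$ and take $B=I+t\,e_j\mathbf 1^\top$ with
$t\neq0$. Every column of $J(x)$ moves by the nonzero vector $t\,J(x)e_j$, and
column $i$ of $\M(x)$ moves by $x_i$ times that vector. The parameter change
tends to $0$ with $t$.

(iv)(b) Let $P$ be the orthogonal projection of $\R^n$ with kernel $\R h(x)$,
and add to $W^{(L)}$ the $C\times n$ matrix
\[
E_t=e_1\,(t,t^2,\dots,t^n)\,P .
\]
No hidden vertex and no gate is affected, and $\Psi(x)$ is preserved because
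$E_th(x)=0$. The Jacobian moves by $E_tG$, whose column $i$ is
$\bigl(\sum_k(PG_{:,i})_k\,t^k\bigr)e_1$. If $G_{:,i}\notin\R h(x)$, the
polynomial in parentheses is nonzero and so has finitely many roots. Hence for
all sufficiently small $t\neq0$ every such column of $J(x)$ moves, and the
corresponding column of $\M(x)$ moves when $x_i\neq0$. Again $E_t\to0$ as
$t\to0$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:stab} and~\ref{cor:all}}

\begin{proof}
The two implications of Corollary~\ref{cor:stab} are Theorem~\ref{thm:inv} and
Theorem~\ref{thm:main}(i). Applying them to a network and its image under a
group element gives the statement about stabilizers. For
Corollary~\ref{cor:all}, the matrix $J(x)$ has a right inverse, so in
\eqref{eq:JB} the product $J(x)B$ ranges over all of $\R^{C\times d}$.
\end{proof}

\end{document}
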